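\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\Score}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Locally optimal spectrum estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the error of quantum spectrum estimation depends on the
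spectrum being estimated. For a spectrum $\alpha$, define $r_i>0$ by
$\sum_j\alpha_j/((\alpha_i-\alpha_j)^2+r_i^2)=n$ and put
$\nu_i=nr_i^2/\alpha_i$. We give one estimator which, from an entangled
measurement on $O(n)$ copies of any state, has expected total variation error
\[
 O\!\left(\sum_{i:\,\alpha_i>0}\min\left\{\alpha_i,\;
 \frac{\sqrt{\alpha_ir_i}}{\log 2\nu_i},\;
 \frac{r_i}{\log 2\nu_i}\right\}\right).
\]
We prove a local minimax lower bound around every spectrum whose largest
eigenvalue is at most $0.99$. The two bounds match up to universal constant
factors in the error and in the number of copies. On flat spectra they
reduce to the worst-case rate of Bakshi, Singh, and Tan and of Wang.

Both bounds come from one identity, which expresses the variance of a
statistic of Poissonized weak Schur sampling as the variance of a holomorphic
function of a Gaussian matrix.
\end{abstract}

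\tableofcontents

\section{Introduction}

Rank, entropy, and the entanglement of a bipartite pure state can all be read
off from the eigenvalues of a density matrix. These eigenvalues may be nearly
degenerate, spread over a band, or slowly decaying, and a single state may
show all three behaviors in different parts of its spectrum.

Spectrum estimation asks for an approximation, in total variation distance,
to the eigenvalues $\alpha_1\geq\cdots\geq\alpha_d$ of a state $\rho$, given
$n$ copies and arbitrary joint measurements. The empirical Young diagram of
Keyl and Werner~\cite{KW01} has error $O(d/\sqrt n)$~\cite{OW16}. Pelecanos,
Spilecki, Tang, and Wright~\cite{PSTW26} showed that it can be improved,
and~\cite{FOW26} showed that at constant accuracy no fixed power of $d$ can
be saved in general. The algorithm of Bakshi, Singh, and Tan~\cite{BST26} and
the lower bound of Wang~\cite{Wang26} identify the worst-case error as
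\begin{equation}\label{eq:worst}
 \min\left\{1,\;\frac{\sqrt d}{n^{1/4}\log d},\;
 \frac{d}{\sqrt n\log d}\right\}.
\end{equation}
The second and third terms come from two different Chebyshev expansions
in~\cite{BST26}, and one of them is used for all the small eigenvalues.

Less is known about individual spectra (Table~\ref{tab:prior}). As
$n\to\infty$, the rows of the normalized Young diagram that belong to an
eigenvalue $\alpha_i$ of multiplicity $\nu$ spread over a range of order
$\sqrt{\nu\alpha_i/n}$. O'Donnell and Wright~\cite[Section~1.1]{OW17} point
out that exact multiplicities cannot govern finite $n$, and they replace
$\nu\alpha_i$ by its upper bound $\min\{1,d\alpha_i\}$. This neither detects
that a spectrum is spread out nor captures the logarithms
in~\eqref{eq:worst}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Error & Depends on & Matching lower bound\\
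\midrule
\cite{OW17} & $\sum_i\sqrt{\min\{1,d\alpha_i\}/n}$
 & dimension and eigenvalue sizes & no\\
\cite{BST26,Wang26} & \eqref{eq:worst} & dimension, or a rank promise
 & worst case\\
This work & $\Rate_n(\alpha)$ in~\eqref{eq:rate} & the nonzero eigenvalues
 & local, if $\alpha_1\leq0.99$\\
\bottomrule
\end{tabular}
\caption{Error of spectrum estimation, up to constants in the error and in $n$.}
\label{tab:prior}
\end{table}

In particular, \eqref{eq:worst} does not say which eigenvalues are
responsible for each of its three terms, or what the $d$ inside the logarithm
counts. We ask:
\begin{quote}\centering
\emph{For a given spectrum, how much does each eigenvalue contribute to the
optimal error?}
\end{quote}

\subsection{Our results}

For real $n>0$ and $\alpha_i>0$, define the \emph{resolution} $r_i=r_i(n)>0$
and the \emph{effective multiplicity} $\nu_i$ by
\begin{equation}\label{eq:resolution}
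 \sum_j\frac{\alpha_j}{(\alpha_i-\alpha_j)^2+r_i^2}=n,
 \qquad \nu_i=\frac{nr_i^2}{\alpha_i}.
\end{equation}
The sum includes $j=i$, so the solution is unique,
$\sqrt{\alpha_i/n}\leq r_i\leq1/\sqrt n$, and $\nu_i\geq1$. As $n\to\infty$,
$\nu_i$ tends to the multiplicity of $\alpha_i$. The equation is the one
introduced by Biane~\cite{Biane97} for free convolution with a semicircle
law, applied here to $\sum_j\alpha_j\delta_{\alpha_j}$. Set
\begin{equation}\label{eq:rate}
 \Rate_n(\alpha)=\sum_{i:\,\alpha_i>0}\min\left\{\alpha_i,\;
 \frac{\sqrt{\alpha_ir_i}}{\log 2\nu_i},\;\frac{r_i}{\log 2\nu_i}\right\}.
\end{equation}

\begin{theorem}[One estimator for all spectra]\label{thm:upper}
There is a universal constant $C$ such that, for every integer $n\geq1$, some
algorithm uses at most $Cn$ copies of a finite-dimensional state with unknown
spectrum $\alpha$ and outputs a sorted probability vector
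$\widehat{\bm\alpha}$ with
\[
 \E\,\TV(\widehat{\bm\alpha},\alpha)\leq C\,\Rate_n(\alpha).
\]
The algorithm performs weak Schur sampling once, and its classical
postprocessing does not depend on the dimension.
\end{theorem}

An algorithm can always guess one particular spectrum, so a lower bound must
allow a perturbation of $\alpha$. It is enough to move each eigenvalue by
about its own resolution, and the whole spectrum by about the error above.

\begin{theorem}[Local lower bound]\label{thm:lower}
There are universal constants $C,c>0$ with the following property. Let
$n\geq1$ and let $\alpha$ be a spectrum with $\alpha_1\leq0.99$. For every
algorithm using $n$ copies, even one that depends on $\alpha$, there is a
state with spectrum $\beta$ such that
\begin{enumerate}
\item[(i)] $\beta$ has the same rank as $\alpha$,
$\TV(\alpha,\beta)\leq C\Rate_n(\alpha)$, and the nonzero entries of $\beta$
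can be ordered so that $|\beta_i-\alpha_i|\leq C(r_i(n)+1/n)$;
\item[(ii)] the expected total variation error of the algorithm on this state
is at least $c\max\{\Rate_{Cn}(\alpha),\Rate_{Cn}(\beta)\}$.
\end{enumerate}
\end{theorem}

Thus an algorithm tailored to $\alpha$ is matched up to a constant, at some
spectrum near $\alpha$, by our estimator run on $O(n)$ copies. The rate is
easy to evaluate.

\begin{corollary}[Three families of spectra]\label{cor:examples}\leavevmode
\begin{enumerate}
\item[(a)] If $\alpha$ has rank at most $d$, where $d\geq2$, then
$\Rate_n(\alpha)$ is at most a constant times~\eqref{eq:worst}. The flat
spectrum of rank $d$ attains this order.
\item[(b)] Suppose that $\alpha$ has rank at most $d$ and that
$\sum_{j:\alpha_j\in I}\alpha_j\leq\kappa(d|I|+1/d)$ for every interval $I$.
For $n\geq d^2$,
\[
 \Rate_n(\alpha)\asymp_\kappa
 \frac{d^2}{n\log(2+d^3/n)}+\sqrt{\frac dn}.
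\]
\item[(c)] Suppose that $\alpha_i\propto i^{-p}$ for $i\leq d$, where $p>1$
and $d\geq n\geq3$. Then $\Rate_n(\alpha)\asymp_p n^{-1/2}$ if $p\geq3$, and
otherwise
\[
 \Rate_n(\alpha)\asymp_p n^{-\frac{p-1}{p+1}}\cdot
 \begin{cases}
 (\log n)^{-2(p-1)/p},&1<p<2,\\
 (\log\log n)/\log n,&p=2,\\
 1/\log n,&2<p<3.
 \end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{remark}
By (a) and Markov's inequality, Theorem~\ref{thm:upper} contains the
entangled upper bound of~\cite{BST26}, with the rank in place of the
dimension and no rank promise. It also supplies an explicit postprocessing of
weak Schur sampling with an optimal analysis, as requested
in~\cite[Section~3]{BST26}. Theorem~\ref{thm:lower} contains the
expected-error form of Wang's bound. Our proofs use neither result. In~(b),
the rate reaches $\varepsilon\leq1/\log d$ when $n$ is of order
$d^2/(\varepsilon\log(2+\varepsilon d))+d/\varepsilon^2$, compared with
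$d^2/(\varepsilon\log d)^2$ in the worst case.
\end{remark}

The three regimes of~\eqref{eq:worst} therefore belong to individual
eigenvalues. An eigenvalue below $r_i/\log^2 2\nu_i$ contributes its full
size. Between this threshold and $r_i$ it contributes the endpoint rate
of~\cite{BST26}, and above $r_i$ the interior rate. The logarithmic gain is
set by the effective multiplicity of that eigenvalue.

\section{Technical overview}

\paragraph{An exact variance formula.}
Run weak Schur sampling on a Poisson number of copies with mean $m$, and let
$A=\diag(m\alpha)$. The mean of a statistic extends to a holomorphic function
$\Phi$ of the matrix $A$. We show that its variance is exactly that of
$\Phi(A+\sqrt A\bm Z)$, where $\bm Z$ has independent complex Gaussian
entries. This is a Poissonized form of the quantum Efron--Stein expansion
used in~\cite{BST26}. Since it is an equality, we can use it in both
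directions.

\paragraph{Counting eigenvalues.}
The $\ell_1$ distance between two spectra is the integral, over thresholds,
of the difference between their eigenvalue counts. We estimate smoothed counts
at all thresholds and scales from one Young diagram. A contour integral shows
that the variance is small whenever the scale exceeds the local resolution,
even if the count is smoothed over a logarithmically shorter length. No
bucketing is needed. As in~\cite{BST26}, integrality of the counts lets us pay
for variances instead of standard deviations. The resolution is unknown, so
each candidate spectrum is scored only at the scales that would be reliable if
it were the truth. This is in the spirit of Goldenshluger and
Lepski~\cite{GL11}. Localizing the estimation problem along the spectrum goes
back to classical local moment matching~\cite{HJW18}.

\paragraph{Hiding a perturbation.}
The derivatives of $\Phi$ along cycles of matrix entries are divided
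differences of its gradient. For a bounded statistic, the variance formula
forces the high-order divided differences to be small where eigenvalues are
crowded. The gradient is then locally close to a polynomial, so a motion of
the eigenvalues that preserves low moments is almost invisible. We place one
such motion in each crowded part of the spectrum and apply Assouad's
method~\cite{Tsy09}. Moment matching also underlies the lower bounds
of~\cite{FOW26,Wang26}, and Yang~\cite{Yang26} bounds Fisher information along
moment-preserving paths for matrix sketching. The divided-difference argument
is what allows the rest of the spectrum to be arbitrary.

\section{Discussion and outlook}

\paragraph{The sense of optimality.}
Theorem~\ref{thm:lower} is a local minimax statement. It does not exclude
faster rates on smaller neighborhoods of special spectra. It also permits a
constant change in $n$, which is immaterial in Corollary~\ref{cor:examples}.
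Some condition on $\alpha_1$ is needed: a pure state is determined by its rank
up to a unitary, although its rate is of order $n^{-1/2}$.

\paragraph{Efficient postprocessing.}
Our statistics are explicit, but the estimator minimizes a nonconvex score.
We claim no bound on its running time, and we have not optimized constants.

\paragraph{Unentangled measurements.}
Our upper bound uses a joint measurement. It would be interesting to find the
analogue of~\eqref{eq:resolution} for adaptive single-copy protocols.

\section{Preliminaries}

Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide universal
constants, with other dependencies shown as subscripts. Spectra are padded
with zeros when compared. For a nonzero, finitely supported vector $a\geq0$,
write $|a|=\sum_ja_j$, $s_j=\sqrt{a_j}$, and $N_a(x)=\#\{j:a_j>x\}$. For sorted
vectors,
\begin{equation}\label{eq:w1}
 \|a-b\|_1=\int_0^\infty|N_a(x)-N_b(x)|\,dx.
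\end{equation}

For a partition $\lambda\vdash k$, let $\Pi_\lambda$ be the isotypic projector
on $(\mathbb C^d)^{\otimes k}$. \emph{Weak Schur sampling} is the measurement
$\{\Pi_\lambda\}_{\lambda\vdash k}$. Applied to a Poisson number of copies with
mean $m$, it has the outcome distribution
\[
 P_a(\lambda)=e^{-|a|}\,\frac{\tr(\Pi_\lambda A^{\otimes|\lambda|})}{|\lambda|!},
 \qquad a=m\alpha,\quad A=\diag(a),
\]
which depends only on the nonzero entries of $a$. We write $\E_a$ for
expectation under $P_a$.

We will work with square roots of eigenvalues. For $\zeta=u+\ii w$ with
$w>0$, put
\[
 \Gamma_a(\zeta)=\Gamma_a(u,w)=\sum_j\frac{a_j}{|\zeta^2-a_j|^2}
 =\sum_j\frac{s_j^2}{|\zeta-s_j|^2|\zeta+s_j|^2}.
\]
This is even in $u$, strictly decreasing in $w$, and at most $|a|/w^4$. Each
summand is at most $w^{-2}$.

\begin{lemma}[Regularity of $\Gamma$]
For real $u,u'$ and $w,w'>0$,
\begin{align}
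 \Gamma_a(u',w')&\leq\Bigl(1+\frac{|u-u'|+w}{w'}\Bigr)^4\,\Gamma_a(u,w),
 \label{eq:harnack}\\
 \int_0^\infty\Gamma_a(u,w)\,2u\,du&\leq\frac{2\pi}w\sum_j\min\{a_j,s_j\}
 \qquad\text{if }w\geq1.\label{eq:integral}
\end{align}
\end{lemma}

\begin{proof}
For real $s$ and $\zeta'=u'+\ii w'$, we have
$|\zeta-s|\leq|\zeta'-s|+|u-u'|+w$ and $|\zeta'-s|\geq w'$. This
gives~\eqref{eq:harnack}. For~\eqref{eq:integral}, use
$|\zeta+s_j|^2\geq u\max\{s_j,1\}$ and
$\int_{\mathbb R}|\zeta-s_j|^{-2}du=\pi/w$.
\end{proof}

Let $\err(s,w)=s\min\{s,(w+3)/\log(w+3)\}$, which is nondecreasing in
$w\geq0$. If $|a|=m\geq1$, then for any $w_j\geq0$,
\begin{equation}\label{eq:floor}
 \sum_j\err(s_j,w_j)\geq\sum_j\min\{a_j,s_j\}\geq\sqrt m.
\end{equation}

\begin{lemma}[The rate in square-root coordinates]\label{lem:coordinates}
Let $a=m\alpha$ and $\theta>0$. For $a_j>0$, let $\omega_j(\theta)$ be the
positive solution of $\omega^4+2a_j\omega^2=m^2r_j(\theta m)^2$. Then
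\[
 \theta/2\leq\Gamma_a(s_j,\omega_j(\theta))\leq\theta,
 \qquad
 m\Rate_{\theta m}(\alpha)\asymp_\theta\sum_{j:\,a_j>0}\err(s_j,\omega_j(\theta)).
\]
\end{lemma}

\begin{proof}
Fix $j$ and write $s=s_j$, $\omega=\omega_j(\theta)$, and $v=mr_j(\theta m)$.
The quantity
\[
 |(s+\ii\omega)^2-a_k|^2=(a_j-a_k)^2+v^2+2\omega^2a_k
\]
lies between $(a_j-a_k)^2+v^2$ and twice this value, because
$2\omega^2(a_k-a_j)\leq\omega^4+(a_j-a_k)^2$. The first claim now follows
from~\eqref{eq:resolution}.

Next, $v\asymp\omega(s+\omega)$, so $\min\{s\sqrt v,v\}\asymp s\omega$. The
$j$th term of $m\Rate_{\theta m}(\alpha)$ is therefore of order
$s\min\{s,\omega/\log2\nu\}$, where
$\nu=\theta\omega^2(2+\omega^2/s^2)\geq1$. We have
\[
 \log(\omega+3)\lesssim_\theta\log2\nu\lesssim_\theta\log(\omega+3)+\omega/s,
\]
so $\min\{s,\omega/\log2\nu\}\asymp_\theta\min\{s,\omega/\log(\omega+3)\}$.
Finally, $\nu\geq1$ forces $\omega\gtrsim_\theta\min\{1,s\}$, which lets us
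replace the numerator $\omega$ by $\omega+3$.
\end{proof}

\section{Spectrum recovery from smoothed counts}\label{sec:recovery}

Nothing in this section is random. We define a score for candidate spectra and
show that any two candidates with small scores are close.

\paragraph{Setup.}
Put $W_0=2^{150}$ and $\eta=1/2000$. For $w\geq W_0$, let
\[
 K(w)=\frac{\log w}{100}\geq1,\qquad h(w)=\frac w{K(w)}.
\]
The function $h$ is increasing and $1$-Lipschitz, with $2\leq h(w)\leq w$ and
$h(2w)\leq2h(w)$. Call $(u,w)$ \emph{admissible} if $w\geq W_0$ is a power of
two and $u\geq h(w)/2$. Appendix~\ref{app:test} constructs the following
smoothed step $\phi$, together with a function $\psi$ that bounds its error.

\begin{lemma}[Test functions]\label{lem:test}
Let $(u,w)$ be admissible, $K=K(w)$, and $h=h(w)$. There are even entire
functions $\phi=\phi_{u,w}$ and $\psi=\psi_{u,w}$, real on $\mathbb R$ and
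vanishing at zero, such that for $s\geq0$,
\begin{equation}\label{eq:test-real}
 |\phi(s)-\mathbf1_{s>u}|\lesssim\psi(s)\asymp
 \frac{s^2}{u^2}\Bigl(1+\frac{|s-u|}h\Bigr)^{-4}e^{-K(s-u)^2/w^2}.
\end{equation}
For $f\in\{\phi,\psi\}$ and real $t,y$,
\begin{equation}\label{eq:test-complex}
 |f'(t+\ii y)|\lesssim\frac{e^{19K}}w
 \exp\Bigl(K\,\frac{3y^2-(|t|-u)^2}{2w^2}\Bigr).
\end{equation}
\end{lemma}

Fix $m\geq1$. A \emph{candidate} is a sorted, finitely supported vector
$b\geq0$ with $|b|=m$. Its \emph{profile} $w_b:[0,\infty)\to[W_0,\infty)$ is
the least $\eta$-Lipschitz function such that $\Gamma_b(u,w_b(u))\leq1/16$ for
all $u$. The profile exists because the constant $\max\{W_0,2m^{1/4}\}$
qualifies and the conditions are preserved by pointwise infima. Let
$\overline w_b(u)$ be the least power of two that is at least $w_b(u)$. Let
$u_b$ be the fixed point of the contraction $h\circ w_b$. Then
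$u_b^2\lesssim\sqrt m$, and $(u,\overline w_b(u))$ is admissible for
$u\geq u_b$.

Write $F_f(b)=\sum_jf(\sqrt{b_j})$. Given a real number $\widehat F_f$ for
each test function $f$, define the \emph{score}
$\Score(b)=\int_{u_b}^\infty S_u(b)\,2u\,du$, where
\begin{equation}\label{eq:score}
 S_u(b)=F_{\psi_{u,\overline w_b(u)}}(b)
 +\sum_{\substack{w\geq\overline w_b(u)\\(u,w)\text{ admissible}}}\;
 \sum_{f\in\{\phi_{u,w},\psi_{u,w}\}}\bigl(\widehat F_f-F_f(b)\bigr)^2.
\end{equation}
The values $\widehat F_f$ that we use will be continuous in $u$.

\begin{proposition}[Recovery]\label{prop:recovery}
Any two candidates satisfy $\|a-b\|_1\lesssim\Score(a)+\Score(b)+\sqrt m$.
\end{proposition}

\begin{proof}
Assume $u_a\geq u_b$. Fix $u\geq u_a$, let
$w=\max\{\overline w_a(u),\overline w_b(u)\}$, and let $\phi,\psi$ be the test
functions at $(u,w)$. Put $S=S_u(a)+S_u(b)$. Both scores contain the residuals
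at this scale, so
\[
 |F_\phi(a)-F_\phi(b)|+|F_\psi(a)-F_\psi(b)|\leq2\sqrt S.
\]
One of $F_\psi(a),F_\psi(b)$ is itself a term of $S$. Hence
$F_\psi(a)+F_\psi(b)\leq2S+2\sqrt S$, and~\eqref{eq:test-real} gives
$|N_a(u^2)-N_b(u^2)|\lesssim S+\sqrt S$. The left side is an integer, and if
it is nonzero then $S\gtrsim1$. Therefore
\begin{equation}\label{eq:count}
 |N_a(u^2)-N_b(u^2)|\lesssim S.
\end{equation}
This bounds the part of~\eqref{eq:w1} with $x\geq u_a^2$.

For the remaining part, take $u\in[u_a,2u_a]$. Then
$h(w)\geq h(w_a(u))\geq(1-\eta)u_a\geq u/4$, so~\eqref{eq:test-real} gives
$\psi(s)\gtrsim s^2/u^2$ for $s\leq u$. It follows that
\[
 \int_0^{u_a^2}|N_a-N_b|
 \leq u^2|N_a(u^2)-N_b(u^2)|+\sum_{a_j\leq u^2}a_j+\sum_{b_j\leq u^2}b_j
 \lesssim u_a^2(S+1).
\]
Averaging over $u\in[u_a,2u_a]$ against $2u\,du$ bounds this by a constant
times $\Score(a)+\Score(b)+u_a^2$.
\end{proof}

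\begin{lemma}[Approximation error]\label{lem:bias}
For a candidate $a$ and $s\geq0$,
\[
 \int_{u_a}^\infty\psi_{u,\overline w_a(u)}(s)\,2u\,du
 \lesssim\err(s,w_a(s)).
\]
\end{lemma}

\begin{proof}
Write $W=w_a(s)$, $H=h(W)$, $\tau=|u-s|$, and $w=\overline w_a(u)$. Suppose
first that $\tau\leq W/(2\eta)$. Then $w\asymp W$ and $u\gtrsim H$, so
$1/u\lesssim(1+\tau/H)/(s+H)$. By~\eqref{eq:test-real}, this range contributes
at most a constant times
\[
 \frac{s^2}{s+H}\int_0^\infty(1+\tau/H)^{-3}\,d\tau\lesssim s\min\{s,H\}.
\]
If $\tau>W/(2\eta)$, then $w\leq2(W+\eta\tau)\leq6\eta\tau$. Thus
$\xi=\tau/w\geq333$, and the Gaussian factor is
$w^{-\xi^2/100}\leq w^{-3-3\xi}\leq\tau^{-3}$. Since
$1/u\lesssim\tau/(s+1)$, this range contributes $O(s^2/(s+1))$.
\end{proof}

\section{Variance of statistics of weak Schur sampling}

\subsection{An exact formula}

For a real function $g$ on partitions, let
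$G_k=\sum_{\lambda\vdash k}g(\lambda)\Pi_\lambda$ and
\[
 \Phi_g(X)=e^{-\tr X}\sum_{k\geq0}\frac{\tr(G_kX^{\otimes k})}{k!},
 \qquad X\in\mathbb C^{d\times d}.
\]
We consider only those $g$ for which the series converges locally uniformly.
These include all bounded $g$. Then $\Phi_g(X)$ is a symmetric entire function
of the eigenvalues of $X$. Let $\bm Z$ be a $d\times d$ matrix of independent
standard complex Gaussians. Distinct monomials in its entries are orthogonal,
and the squared $L^2$ norm of an entire function of $\bm Z$ is the sum of the
squared norms of its Taylor terms~\cite{Bar61}.

\begin{lemma}[Variance formula]\label{lem:isometry}
With both sides allowed to be infinite,
\[
 \E_a\bigl(g(\bm\lambda)-\Phi_g(A)\bigr)^2
 =\E\bigl|\Phi_g(A+\sqrt A\bm Z)-\Phi_g(A)\bigr|^2.
\]
\end{lemma}

\begin{proof}
Subtracting a constant from $g$, we may assume $\Phi_g(A)=0$. If $T$ commutes
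with permutations of the tensor factors, Wick's formula gives
\begin{equation}\label{eq:wick}
 \E|\tr(T\bm Z^{\otimes k})|^2=k!\,\tr(TT^\dagger).
\end{equation}
Taking $T=G_k(\sqrt A)^{\otimes k}$ and summing over $k$ yields
\[
 \E\bigl|e^{\tr(\sqrt A\bm Z)}\Phi_g(\sqrt A\bm Z)\bigr|^2
 =\sum_k\frac{\tr(G_k^2A^{\otimes k})}{k!}=e^{|a|}\,\E_ag^2.
\]
Since $|e^{\tr(\sqrt AZ)}|^2e^{-\|Z\|_{\rm HS}^2}
=e^{|a|}e^{-\|Z-\sqrt A\|_{\rm HS}^2}$, the left side equals
$e^{|a|}\,\E|\Phi_g(A+\sqrt A\bm Z)|^2$.
\end{proof}

The use of~\eqref{eq:wick} here amounts to the known orthogonality of Schur
polynomials of a Ginibre matrix; see~\cite{FR09}.

\subsection{Variance of the smoothed counts}

For an entire function $f(\zeta)=\sum_{k\geq1}c_k\zeta^{2k}$ with real
coefficients, define
\begin{equation}\label{eq:statistic}
 \widehat F_f(\lambda)=\sum_{k=1}^{|\lambda|}c_k\,
 \frac{|\lambda|!}{(|\lambda|-k)!}\cdot
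 \frac{\chi_\lambda(k\text{-cycle})}{\chi_\lambda(\mathrm{id})},
\end{equation}
where $\chi_\lambda$ is the irreducible character of the symmetric group. The
factor multiplying $c_k$ is the eigenvalue, on the range of $\Pi_\lambda$, of
the sum of the cycles $(i_1\cdots i_k)$ over all ordered tuples of distinct
copies. Up to normalization, it is the moment estimator used
in~\cite{PSTW26,BST26}. Each such cycle has trace
$\tr(X^k)(\tr X)^{|\lambda|-k}$ against $X^{\otimes|\lambda|}$. Consequently,
$\Phi_{\widehat F_f}(X)=\tr\widetilde f(X)$, where
$\widetilde f(z)=\sum_kc_kz^k$.

\begin{proposition}[Local variance bound]\label{prop:variance}
Let $a$ be a candidate, let $(u,w)$ be admissible with $w\geq w_a(u)$, and let
$f\in\{\phi_{u,w},\psi_{u,w}\}$. Then
\[
 \E_a\bigl(\widehat F_f(\bm\lambda)-F_f(a)\bigr)^2\lesssim\sqrt w\;\Gamma_a(u,w).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:isometry}, the left side is
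$\sum_{\ell\geq1}\E|Q_\ell(\bm Z)|^2$, where $Q_\ell$ is the part of
$\tr\widetilde f(A+\sqrt AZ)$ of degree $\ell$. Expand
$\log\det(z-A-\sqrt AZ)$ in the argument principle and integrate by parts.
This gives
\[
 Q_\ell(Z)=\frac1{2\pi\ii\ell}\oint\widetilde f'(z)\tr\bigl((D_zZ)^\ell\bigr)\,dz,
 \qquad D_z=(z-A)^{-1}\sqrt A,
\]
on any contour winding once around every $a_j$. Substitute $z=\zeta^2$, so that
$\widetilde f'(z)\,dz=f'(\zeta)\,d\zeta$. For large $R$, any path from $R$ to
$-R$ in the upper half-plane gives such a contour. Letting $R\to\infty$, we
may integrate along
\[
 \gamma_\ell:\quad\zeta=t+\ii y,\qquad
 y=w+4\sqrt\ell+\tau/4,\qquad\tau=\bigl||t|-u\bigr|,\qquad t\in\mathbb R,
\]
because the vertical segments at $\pm R$ contribute $o(1)$
by~\eqref{eq:test-complex}.

We bound the trace by the permutation count used in~\cite{BST26}. The diagonal
matrix $D_zD_z^\dagger$ has trace $\Gamma_a(\zeta)$ and entries at most
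$y^{-2}$. Apply~\eqref{eq:wick} with $T$ equal to $D_z^{\otimes\ell}$ times the
average of the $(\ell-1)!$ cycles of length $\ell$. Each permutation is a
quotient of two such cycles in at most $(\ell-1)!$ ways. Writing $\#\pi$ for
the number of cycles of $\pi$, we get
\[
 \E\bigl|\tr((D_z\bm Z)^\ell)\bigr|^2
 \leq\ell\sum_{\pi\in S_\ell}\Gamma_a(\zeta)^{\#\pi}y^{-2(\ell-\#\pi)}
 =\ell\prod_{k=0}^{\ell-1}\Bigl(\Gamma_a(\zeta)+\frac k{y^2}\Bigr).
\]
On $\gamma_\ell$ we have $y\geq w_a(|t|)$ and $y^2\geq16\ell$, so every factor
is at most $1/8$. By~\eqref{eq:harnack}, the factor with $k=0$ is also at most
$5^4\Gamma_a(u,w)$.

Finally, $3y^2\leq12w^2+192\ell+3\tau^2/8$. With $K=K(w)$,
\eqref{eq:test-complex} gives
\[
 \int_{\gamma_\ell}|f'(\zeta)|\,|d\zeta|\lesssim e^{25K+96K\ell/w^2}
 \leq w^{1/4}e^{\ell/2}.
\]
Minkowski's inequality yields
$\E|Q_\ell(\bm Z)|^2\lesssim\sqrt w\,\Gamma_a(u,w)(e/8)^\ell$, which is
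summable.
\end{proof}

\subsection{Indistinguishability along moment-preserving paths}

We now use Lemma~\ref{lem:isometry} to bound variances from below.

\begin{proposition}[Information loss]\label{prop:contraction}
Let $b(t)$, $0\leq t\leq1$, be a $C^1$ path of positive vectors with
$\sum_j\dot b_j^2/b_j\leq I$, and let $K\geq0$ be an integer. If $K\geq1$,
assume that there are $u\geq0$ and $w\geq\sqrt K$ such that, along the path,
\begin{enumerate}
\item[(i)] $\sum_jb_j^k$ is constant for $1\leq k\leq K$;
\item[(ii)] every nonconstant coordinate satisfies $|\sqrt{b_j}-u|\leq\pi w$;
\item[(iii)] $\Gamma_b(u,w)\geq1000$.
\end{enumerate}
Then $\TV(P_{b(0)},P_{b(1)})\leq\frac12\sqrt{e^{-K}I}$.
\end{proposition}

\begin{proof}
Fix $g$ with values in $[0,1]$ and a time $t$, and let $B=\diag(b)$.

\emph{Cycles and divided differences.}
For a nonempty set $T$ with a cyclic order $(j_1\cdots j_\ell)$, perturb $B$ by
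adding $x_k$ to the entry $(j_k,j_{k+1})$ for each $k$, where
$j_{\ell+1}=j_1$. Let $\delta_T$ be the coefficient of $x_1\cdots x_\ell$ in
the resulting value of $\Phi_g$. In the characteristic polynomial, the
perturbation replaces the factor $\prod_{j\in T}(z-b_j)$ by
$\prod_{j\in T}(z-b_j)-x_1\cdots x_\ell$. If the $b_j$ are distinct,
differentiating the roots gives
\[
 \delta_T=\sum_{i\in T}\frac{\delta_{\{i\}}}{\prod_{j\in T\setminus\{i\}}(b_i-b_j)}.
\]
Thus $\delta_T$ is a divided difference and does not depend on the cyclic
order. For every set $S$ of size $K$, Newton interpolation gives a polynomial
$p_S$ of degree less than $K$ (zero if $K=0$) such that
\begin{equation}\label{eq:newton}
 \delta_{\{i\}}=p_S(b_i)+\mathbf1_{i\notin S}\,\delta_{S\cup\{i\}}
 \prod_{j\in S}(b_i-b_j)\qquad\text{for all }i.
\end{equation}
The Newton coefficients of $p_S$ are among the $\delta_T$, which are continuous
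in $b$. So~\eqref{eq:newton} and the independence of the cyclic order persist
when entries coincide.

Write $b_T=\prod_{j\in T}b_j$. A set $T$ of size $K+1$ has $K!$ cyclic orders.
Each gives a different monomial of norm one in $\Phi_g(B+\sqrt B\bm Z)$, with
coefficient $\sqrt{b_T}\,\delta_T$. By Lemma~\ref{lem:isometry},
\begin{equation}\label{eq:var-lower}
 K!\sum_{|T|=K+1}b_T\delta_T^2\leq\Var_b(g)\leq\tfrac14.
\end{equation}

\emph{Averaging over interpolation nodes.}
Let $v=\frac d{dt}\E_{b(t)}g=\sum_i\dot b_i\delta_{\{i\}}$. If $K=0$,
Cauchy--Schwarz and~\eqref{eq:var-lower} give $v^2\leq I/4$. Suppose $K\geq1$,
and put $\zeta=u+\ii w$. By~(ii), a nonconstant coordinate $i$ satisfies
$|\sqrt{b_i}\pm\sqrt{b_j}|\leq\sqrt{1+\pi^2}\,|\zeta\pm\sqrt{b_j}|$, and hence
$|b_i-b_j|\leq11|\zeta^2-b_j|$, for every $j$. Set
$y_j=b_j/(121|\zeta^2-b_j|^2)$ and $y_S=\prod_{j\in S}y_j$. By~(i),
$\sum_i\dot b_ip_S(b_i)=0$. Substituting~\eqref{eq:newton} into $v$ and using
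Cauchy--Schwarz gives
\[
 y_Sv^2\leq I\sum_{i\notin S}b_{S\cup\{i\}}\delta_{S\cup\{i\}}^2.
\]
Sum over $S$ and apply~\eqref{eq:var-lower} to obtain
$v^2K!\sum_{|S|=K}y_S\leq(K+1)I/4$. Since $\sum_jy_j\geq8$ and
$y_j\leq w^{-2}\leq1/K$, choosing the elements of $S$ one at a time shows that
$K!\sum_Sy_S\geq7^K$. Therefore $v^2\leq e^{-K}I/4$. Integrate over $t$ and
maximize over $g$.
\end{proof}

\section{Algorithm and analysis}

Set $\Lambda_0=16(1+1/\eta)^4$ and $m=\Lambda_0n$.

\begin{algorithm}[Spectrum estimation]\leavevmode

\noindent\textbf{Input:} $2m$ copies of an unknown state.
\begin{enumerate}
\item \textbf{Measure.} Draw $\bm k\sim\mathrm{Poisson}(m)$. If $\bm k>2m$,
return $(1,0,\ldots)$. Otherwise perform weak Schur sampling on $\bm k$ copies
and obtain $\bm\lambda$.
\item \textbf{Score.} Use the values $\widehat F_f(\bm\lambda)$
from~\eqref{eq:statistic} in the score~\eqref{eq:score}.
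\item \textbf{Select.} Choose a candidate $\widehat{\bm a}$ with
$\Score(\widehat{\bm a})\leq1+\inf_b\Score(b)$.
\end{enumerate}
\textbf{Output:} $\widehat{\bm\alpha}=\widehat{\bm a}/m$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a=m\alpha$ and $\omega_j=\omega_j(1/\Lambda_0)$.
By Lemma~\ref{lem:coordinates} and~\eqref{eq:harnack}, the function
$u\mapsto W_0+\omega_j+\eta|u-s_j|$ satisfies the conditions defining the
profile of $a$. Hence $w_a(s_j)\leq W_0+\omega_j$, and
\[
 \sum_j\err(s_j,w_a(s_j))\lesssim m\Rate_n(\alpha).
\]
Let $\bm\lambda\sim P_a$. Lemma~\ref{lem:bias},
Proposition~\ref{prop:variance}, \eqref{eq:integral}, and~\eqref{eq:floor}
give
\[
 \E_a\Score(a)\lesssim\sum_j\err(s_j,w_a(s_j))
 +\sum_{w\in\{W_0,2W_0,4W_0,\ldots\}}w^{-1/2}\sum_j\min\{a_j,s_j\}
 \lesssim m\Rate_n(\alpha).
\]
Since $a$ is a candidate, Proposition~\ref{prop:recovery} gives
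$\|\widehat{\bm a}-a\|_1\lesssim\Score(a)+\sqrt m$. The event $\bm k>2m$ has
probability at most $1/m$. The expected total variation error is thus
$O(\Rate_n(\alpha)+m^{-1/2})$, and~\eqref{eq:floor} absorbs the second term.
\end{proof}

\section{The local lower bound}

Throughout this section, $m=2n$ and $a=m\alpha$. Zero entries are left
unchanged and omitted. We start with a form of Assouad's lemma.

\begin{lemma}[Hypercubes of spectra]\label{lem:assouad}
Let $b^\tau$, $\tau\in\{0,1\}^L$, be positive vectors with sum $m$, and let
$J_1,\ldots,J_L\subseteq[0,\infty)$ be intervals with disjoint interiors.
Suppose that, whenever $\tau$ and $\tau'$ differ only in bit $l$,
\[
 \TV(P_{b^\tau},P_{b^{\tau'}})\leq\tfrac14,\qquad
 \int_{J_l}|N_{b^\tau}-N_{b^{\tau'}}|\geq\Delta_l.
\]
Then every algorithm using $n$ copies has expected error at least
$\sum_l\Delta_l/(8m)$ on some state with eigenvalues $b^\tau/m$.
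\end{lemma}

\begin{proof}
Give the state a Haar-random eigenbasis. By Schur--Weyl duality, the average
of its $k$th tensor power is a mixture of the states
$\Pi_\lambda/\tr\Pi_\lambda$, weighted by the weak Schur sampling
probabilities. We can therefore simulate the algorithm from
$\bm\lambda\sim P_{b^\tau}$ conditioned on $|\bm\lambda|\geq n$, by preparing
this state and discarding the extra copies. The conditioning event has
probability at least $1/2$, independent of $\tau$. So the output distributions
at neighboring vertices are within distance $1/2$. By the triangle inequality,
the two expected values of $\int_{J_l}|N_{m\widehat{\bm\alpha}}-N_b|$ on an
edge in direction $l$ add up to at least $\Delta_l/2$. Average over $\tau$, sum
over $l$, and use~\eqref{eq:w1}.
\end{proof}

We call $\sum_l\Delta_l$ the \emph{weight} of the hypercube.

\subsection{Dividing the spectrum into cells}

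We will choose a large universal constant $\Lambda$ and then a large constant
$W$ depending on $\Lambda$. Implied constants are independent of both until
Section~\ref{sec:finish}. Define
\[
 w(u)=\max\Bigl\{W,\ \max_j\bigl(\omega_j(\Lambda)-|u-s_j|/10\bigr)\Bigr\},
 \qquad\mathcal E=\sum_j\err(s_j,w(s_j)).
\]
The function $w$ is $1/10$-Lipschitz. Lemma~\ref{lem:coordinates}
and~\eqref{eq:harnack} give
\begin{equation}\label{eq:envelope}
 \Gamma_a(s_j,w(s_j))\leq\Lambda,\qquad
 \Gamma_a(u,w(u))\geq\frac\Lambda{2\cdot11^4}\quad\text{whenever }w(u)>W.
\end{equation}
For the second inequality, note that a maximizing $j$ satisfies
$|u-s_j|+w(u)\leq10\,\omega_j(\Lambda)$.

Starting from $u_0=0$, put
\[
 w_k=w(u_k),\qquad K_k=\lceil5\log w_k\rceil,\qquad h_k=w_k/K_k\geq1,
 \qquad u_{k+1}=u_k+h_k.
\]
The $k$th \emph{cell} is $B_k=\{j:u_k\leq s_j<u_{k+1}\}$. Set
\[
 M_k=\sum_{j\in B_k}a_j,\qquad\mu_k=\frac{M_k}{u_{k+1}^2}\leq|B_k|,
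 \qquad E_k=\frac{M_kh_k}{u_{k+1}}=\mu_kh_ku_{k+1}.
\]
For $j\in B_k$ we have $\err(s_j,w(s_j))\asymp a_jh_k/u_{k+1}$, so
$\mathcal E\asymp\sum_kE_k$. Keeping only the terms from $B_k$ in the first
inequality of~\eqref{eq:envelope} shows that
\begin{equation}\label{eq:cell-mass}
 M_k\lesssim\Lambda w_k^2(u_k+w_k)^2,\qquad\text{and hence}\qquad
 \mu_kh_k^2\lesssim\Lambda w_k^4.
\end{equation}

Call a cell \emph{resolved} if $w_k=W$. Otherwise call it \emph{sparse} if
$\mu_k<\sqrt{w_k}$ and \emph{dense} if $\mu_k\geq\sqrt{w_k}$.

\begin{lemma}[Sparse cells are negligible]\label{lem:sparse}
For large $\Lambda$ and $W$, sparse cells carry at most half of $\sum_kE_k$.
\end{lemma}

\begin{proof}
For a sparse cell, let $y\in[w_k,2w_k)$ be a power of two.
By~\eqref{eq:envelope} and~\eqref{eq:harnack}, $\Gamma_a(u,y)\geq1$ on
$[u_k,u_{k+1}]$ when $\Lambda$ is large. Thus
$E_k\leq\sqrt y\int_{u_k}^{u_{k+1}}\Gamma_a(u,y)\,2u\,du$. Group the cells by
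$y$ and use~\eqref{eq:integral} and~\eqref{eq:floor}. The total is
$O(W^{-1/2}\mathcal E)$.
\end{proof}

A positive vector $b$ with $|b|=m$ is a \emph{local rearrangement} of $a$ if,
for every $k$,
\[
 |\sqrt{b_j}-u_k|\leq4w_k\quad(j\in B_k),\qquad
 M_k/2\leq\sum_{j\in B_k}b_j\leq2M_k.
\]

\begin{lemma}[Stability]\label{lem:stability}
Every local rearrangement satisfies $\Gamma_b(u,w(u))\asymp\Gamma_a(u,w(u))$
for all $u\geq0$. If $\theta$ is a sufficiently large multiple of $\Lambda$,
then also
\[
 m\Rate_{\theta m}(b/m)\lesssim_\theta\mathcal E+\sum_j|a_j-b_j|.
\]
\end{lemma}

\begin{proof}
Let $\zeta=u+\ii w(u)$. If $s\geq0$ and $|s-u_k|\leq4w_k$, then
\[
 |\zeta+s|\geq|\zeta-s|\geq\tfrac12(w(u)+|u-s|)\geq\tfrac12w(s)\geq0.3\,w_k.
\]
This also applies to $s=u_k$, so $|\zeta\pm s|\asymp|\zeta\pm u_k|$. Both
$\Gamma_a(\zeta)$ and $\Gamma_b(\zeta)$ are therefore of order
$\sum_kM_k/|\zeta^2-u_k^2|^2$.

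Together with~\eqref{eq:harnack} and~\eqref{eq:envelope}, this gives
$\Gamma_b(\sqrt{b_j},w(\sqrt{b_j}))\leq\theta/2$. Hence the numbers
$\omega_j(\theta)$ associated with $b$ are at most $w(\sqrt{b_j})\leq2w_k$ for
$j\in B_k$. By Lemma~\ref{lem:coordinates},
$m\Rate_{\theta m}(b/m)\lesssim_\theta\sum_k\sum_{j\in B_k}\min\{b_j,h_k\sqrt{b_j}\}$.
Each summand is $1$-Lipschitz in $b_j$, and the sum is $O(\mathcal E)$ at
$b=a$.
\end{proof}

\subsection{Perturbing the dense cells}

We need a motion that preserves many moments while keeping most of its points
near a prescribed location. It is constructed in Appendix~\ref{app:motion}.

\begin{lemma}[Localized motion]\label{lem:motion}
Let $K\geq1$ and $\mu\geq K^3$ be integers, and let $\vartheta_*\in[0,\pi/2]$.
There are $O(\mu)$ paths $\vartheta_i:[0,1]\to(0,\pi)$ of class $C^1$ such that
\begin{enumerate}
\item[(a)] $\sum_i\cos(k\vartheta_i(t))$ is constant for $1\leq k\leq K$;
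\item[(b)] $|\dot\vartheta_i(t)|\leq1/K$ and
$\sum_i(1+K|\vartheta_i(t)-\vartheta_*|)^2\lesssim\mu$ for all $t$;
\item[(c)] some subinterval of $[\vartheta_*,\vartheta_*+1/K]$ of length
$\pi/(800K)$ is traversed from left to right by exactly $\mu$ paths and is not
met by the others.
\end{enumerate}
\end{lemma}

\begin{proposition}[Dense hypercube]\label{prop:dense}
For large $\Lambda$ and $W$, there is a hypercube of local rearrangements $b$
as in Lemma~\ref{lem:assouad}, with $\sum_j|a_j-b_j|\lesssim\mathcal E$ and
weight $\gtrsim\sum_{k\ \mathrm{dense}}E_k$.
\end{proposition}

\begin{proof}
We use one bit for each dense cell. Fix such a cell and write $u,w,K,h$ for
$u_k,w_k,K_k,h_k$.

\emph{Coordinates.}
Let $v=\max\{u,w\}$ and $\sigma(\vartheta)=(v^2-vw\cos\vartheta)^{1/2}$. There
is $\vartheta_*\in[0,\pi/2]$ with $\sigma(\vartheta_*)=u$, and
$\vartheta_*=\pi/2$ if $u\geq w$. We have $\sigma'=vw\sin\vartheta/(2\sigma)$.
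On $(0,\pi)$, $\sigma^2\geq v^2\sin^2\vartheta/2$, so $0\leq\sigma'\leq w$. On
$[\vartheta_*,\vartheta_*+1]$, $\sigma^2\leq v^2(1-\cos\vartheta)$, so
$\sigma'\geq w\cos(\vartheta/2)/\sqrt2\geq w/6$.

\emph{The perturbation.}
Apply Lemma~\ref{lem:motion} with $\mu=\lfloor c_1\mu_k\rfloor$, where $c_1$ is
a small universal constant. Since $\mu_k\geq\sqrt w$, we have $\mu\geq K^3$ for
large $W$. There are at most $\mu_k/2$ paths. Assign them to distinct indices
in $B_k$, whose total mass is then at most $M_k/2$, and replace these entries
by $\sigma(\vartheta_i(t))^2$. Each entry changes by at most
$4hu_{k+1}(1+K|\vartheta_i-\vartheta_*|)^2$. By~(b), the total change is at
most $E_k/4$ if $c_1$ is small.

Restore the mass of the cell by multiplying its other entries by a common
factor. This factor is independent of $t$ by~(a), and it differs from one by at
most $h/(2u_{k+1})\leq1/2$. The square roots of these entries move by at most
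$h/2$. Choosing any time $t$ in each dense cell therefore gives a local
rearrangement $b$ with $\sum_j|a_j-b_j|\leq\sum_kE_k/2$. The vertices of the
hypercube use $t\in\{0,1\}$.

\emph{Separation.}
Let $J$ be the image under $\sigma^2$ of the interval in~(c). It lies in
$[u_k^2,u_{k+1}^2]$ and has length $\gtrsim hu_{k+1}$. Flipping the bit changes
$N_b$ by exactly $\mu$ in the interior of $J$, whatever the other bits are. So
the bit contributes $\gtrsim E_k$ to the weight.

\emph{Indistinguishability.}
Apply Proposition~\ref{prop:contraction} to the path that flips this bit.
Condition~(i) follows from~(a), because $\sigma^2$ is affine in
$\cos\vartheta$. Condition~(ii) follows from $\sigma'\leq w$. Condition~(iii)
follows from~\eqref{eq:envelope} and Lemma~\ref{lem:stability} for large
$\Lambda$. By~(b) and~\eqref{eq:cell-mass}, we may take
$I\lesssim\mu h^2\lesssim\Lambda w^4$. Since $e^{-K}\leq w^{-5}$, the distance
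is $O(\sqrt{\Lambda/W})$, which is at most $1/4$ for large $W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:finish}

Fix $\Lambda$ and $W$ as above. Two more hypercubes handle the resolved cells.

\paragraph{Pairs of eigenvalues.}
Choose one index from each nonempty resolved cell with $k\geq1$, and let
$t_1>t_2>\cdots\geq1$ be the corresponding values $s_j$.
By~\eqref{eq:cell-mass}, a resolved cell has $E_k\lesssim u_{k+1}$. Since
$t_1\leq\sqrt m$,
\begin{equation}\label{eq:resolved}
 \sum_{k\text{ resolved}}E_k\lesssim1+\sum_lt_l\lesssim\sqrt m+\sum_lt_{2l}.
\end{equation}
Let bit $l$ transfer mass $t_{2l}/10$ from the entry $t_{2l}^2$ to the entry
$t_{2l-1}^2$, and let $J_l=[t_{2l}^2-t_{2l}/10,\,t_{2l}^2]$. Square roots move
by at most $1/10$, while $t_{2l}-t_{2l+2}\geq1$, so these intervals are
disjoint. Proposition~\ref{prop:contraction} applies to the linear path with
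$K=0$ and $I=1/4$. This hypercube has weight $\sum_lt_{2l}/10$.

\paragraph{A single bit.}
Since $\alpha_1\leq0.99$, some prefix of $\alpha$ has mass in $[0.001,0.99]$.
Transfer mass $10^{-4}\sqrt m$ from the rest of $a$ to this prefix, by
rescaling both parts. The order of the entries is preserved, so this bit has
weight $2\cdot10^{-4}\sqrt m$ with $J=[0,\infty)$. Again
Proposition~\ref{prop:contraction} applies with $K=0$ and $I=1/4$.

In both constructions, entries change by a factor in $[0.9,1.1]$ and their
square roots by at most $1/10$. Their vertices are thus local rearrangements,
and $\sum_j|a_j-b_j|\leq\mathcal E$ by~\eqref{eq:floor}.

\paragraph{The error.}
By Lemma~\ref{lem:sparse}, Proposition~\ref{prop:dense},
and~\eqref{eq:resolved}, one of the three hypercubes has weight
$\gtrsim\mathcal E$. Lemma~\ref{lem:assouad} gives a vertex $b$, and a state
with eigenvalues $\beta=b/m$, on which the algorithm has expected error
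$\gtrsim\mathcal E/m$. Applying Lemma~\ref{lem:stability} to $b$ and to $a$
proves~(ii) for any sufficiently large constant $C=2\theta$.

\paragraph{The neighborhood.}
The rank is unchanged. By~\eqref{eq:envelope} and
Lemma~\ref{lem:coordinates}, $w(s_j)\leq\max\{W,\omega_j\}$, where
$\omega_j=\omega_j(1/2)$. Hence
$\sum_j|a_j-b_j|\lesssim\mathcal E\lesssim m\Rate_n(\alpha)$. Moreover,
$|\sqrt{b_j}-s_j|\lesssim1+\omega_j$, so
\[
 |b_j-a_j|\lesssim1+s_j+\omega_j(s_j+\omega_j)\lesssim1+mr_j(n),
\]
where we used $r_j(n)\geq\sqrt{\alpha_j/n}$. Sorting does not increase
$\ell_1$ distances, so~(i) follows. \qed

\appendix
\section{Construction of the test functions}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let
\[
 q(\zeta)=\frac{\zeta-\sin\zeta}{\zeta^3}
 =\frac12\int_0^1(1-x)^2\cos(x\zeta)\,dx.
\]
This function is even and entire. It satisfies $q(t)\asymp(1+|t|)^{-2}$ on
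$\mathbb R$ and $|q|,|q'|\leq e^{|\operatorname{Im}\zeta|}$ on $\mathbb C$. Put
$\kappa_p(\zeta)=q(\zeta/h)^pe^{-K\zeta^2/w^2}$ and
\[
 \phi(\zeta)=\frac1{\mathcal Z}\int_0^\zeta
 z\bigl(\kappa_3(z-u)+\kappa_3(z+u)\bigr)\,dz,\qquad
 \psi(\zeta)=\frac{\zeta^2}{u^2}\bigl(\kappa_2(\zeta-u)+\kappa_2(\zeta+u)\bigr),
\]
where $\mathcal Z$ is chosen so that $\phi(+\infty)=1$. Integrating over
$[u,u+h]$ shows that $\mathcal Z\gtrsim uh$.

\emph{The real axis.}
The estimate for $\psi$ follows from $|s+u|\geq|s-u|$. Write
$\xi=1+|s-u|/h$ and $G=e^{-K(s-u)^2/w^2}$. Then
\[
 |\phi(s)-\mathbf1_{s>u}|\lesssim\frac G{uh}\int t\,(1+|t-u|/h)^{-6}\,dt,
\]
where the integral is over $[0,s]$ if $s\leq u$ and over $[s,\infty)$
otherwise. If $s\geq u/2$, use $t\leq2u(1+|t-u|/h)$ to bound the right side by
$O(G\xi^{-4})$. If $s<u/2$, the integral is at most $s^2\xi^{-6}$, and
$u/h\leq2\xi$. In both cases the result is $O(\psi(s))$.

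\emph{The complex plane.}
Each of $\phi',\psi'$ is a sum of two terms, centered at $u$ and at $-u$.
Consider the first at $\zeta=t+\ii y$, and let $\varrho=|\zeta-u|/w$.
Admissibility gives $1/u\leq2/h$ and $|\zeta|/u\leq1+2K\varrho$. The term is
therefore at most a constant times
\[
 h^{-1}(1+K\varrho)^3e^{3K\varrho}\,e^{K(y^2-(t-u)^2)/w^2}.
\]
Now use $h^{-1}\leq e^K/w$ and
$(1+K\varrho)^3e^{3K\varrho}\leq e^{6K\varrho}\leq e^{18K+K\varrho^2/2}$. The
second term is treated in the same way, and $|t\pm u|\geq||t|-u|$
gives~\eqref{eq:test-complex}.
\end{proof}

\section{Construction of the localized motion}\label{app:motion}

\begin{proof}[Proof of Lemma~\ref{lem:motion}]
Let $\delta=\pi/(100K)$, $J=\lfloor\vartheta_*/\delta\rfloor+1$, and
$p_l=(1+|l-J|)^{-4}$ for $1\leq l\leq100K$. Consider configurations with
\[
 y\in[J\delta,J\delta+\delta/8],\qquad|x_l-(l-\tfrac12)\delta|<\delta/4.
\]
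We will move $\mu$ points located at $y$ and compensate by moving the $x_l$.

\emph{Interpolation weights.}
Let $T$ be a real combination of $\sin x,\ldots,\sin Kx$, and set
\[
 Q(x)=\left(\frac{\sin((K+\frac12)(x-y))}{(2K+1)\sin((x-y)/2)}\right)^4.
\]
Then $Q(y)=1$, and $|Q(\pm x_l)|\lesssim p_l$ because the circular distance
from $\pm x_l$ to $y$ is at least $(|l-J|-1)\delta$. The trigonometric
polynomial $TQ$ has degree at most $5K$, so Bernstein's inequality gives
$\|(TQ)'\|_\infty\leq5K\|TQ\|_\infty$. Every point of the circle is within
$\delta$ of some $\pm x_l$, and $5K\delta<1/2$. Hence, for a universal $C_0$,
\[
 |T(y)|\leq\|TQ\|_\infty\leq2\max_{l,\pm}|T(x_l)Q(\pm x_l)|
 \leq C_0\Bigl(\sum_lp_l^2T(x_l)^2\Bigr)^{1/2}.
\]
The last sum is a positive definite quadratic form in $T$. Let $R$ represent
evaluation at $y$ in the associated inner product, and put $c_l=p_l^2R(x_l)$.
These weights depend smoothly on the configuration and satisfy
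\[
 T(y)=\sum_lc_lT(x_l)\quad\text{for all }T,\qquad|c_l|\leq C_0p_l.
\]

\emph{The motion.}
Take $\mu$ paths equal to $y(t)=J\delta+t\delta/8$ and
$n_l=\lceil C_0\mu p_l\rceil$ paths equal to $x_l(t)$, where
\[
 x_l(0)=(l-\tfrac12)\delta,\qquad
 \dot x_l=-\frac{\mu c_l}{n_l}\cdot\frac\delta8.
\]
All speeds are at most $\delta/8$, so the solution stays among the allowed
configurations and exists on $[0,1]$. For $k\leq K$, the derivative of
$\mu\cos ky+\sum_ln_l\cos kx_l$ is a multiple of
$\sin ky-\sum_lc_l\sin kx_l=0$, which proves~(a). The number of paths and the
sum in~(b) are at most a constant times
$\mu+\sum_l(1+\mu p_l)(1+|l-J|)^2\lesssim\mu+K^3$. The interval
$[J\delta,J\delta+\delta/8]$ satisfies~(c).
\end{proof}

\section{Evaluating the rate}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
The function $\nu^{1/4}/\log2\nu$ is increasing on $[1,\infty)$ up to a
constant factor. For upper bounds we may therefore replace $r_i$
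in~\eqref{eq:rate} by any larger number, updating $\nu_i$ accordingly.

(a) Use $r_i\leq n^{-1/2}$, which turns the logarithm into $\log(2/\alpha_i)$.
At most $\sqrt d$ eigenvalues exceed $d^{-1/2}$, and they contribute
$O(\min\{1,(d/n)^{1/4},(d/n)^{1/2}\})$. For the others the logarithm is at
least $\frac12\log d$, and $\sum_i\sqrt{\alpha_i}\leq\sqrt d$. A flat spectrum
has $r_i=n^{-1/2}$ and $\nu_i=d$.

(b) Constants may depend on $\kappa$. Put $r_*=d/n+(dn)^{-1/2}$, so that
$ndr_*^2\asymp1+d^3/n$. Cutting the line into intervals of length $r$ bounds
the sum in~\eqref{eq:resolution} at $r$ by $O(d/r+1/(dr^2))$. Hence
$r_i\lesssim r_*$. Since $\alpha_i\leq\kappa/d$, we get
$\Rate_n(\alpha)\lesssim dr_*/\log(2+d^3/n)$, which has the stated order.

Conversely, at least $d/(2\kappa)$ eigenvalues lie in $[1/(2d),\kappa/d]$. Cut
this range into intervals of length $r=cd/n$. Half of these eigenvalues lie in
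intervals containing $\gtrsim d^2r$ of them. For such eigenvalues the sum
in~\eqref{eq:resolution} at $r$ is $\gtrsim d/r$, which exceeds $n$ for small
$c$. Together with $r_i\geq\sqrt{\alpha_i/n}$, this gives
$r_i\asymp r_*\lesssim\alpha_i$ for $\gtrsim d$ indices.

(c) Constants may depend on $p$, so we may assume that $n$ is large. Put
$k=n^{1/(p+1)}$. For $r\leq\alpha_i$, the terms of~\eqref{eq:resolution} with
$i/2\leq j\leq2i$ have sum of order $\alpha_i/r^2+i/r$, and the others have
sum $O(i^{p+1})$. Thus, for $i\leq ck$ with $c$ small,
\[
 r_i\asymp\sqrt{\alpha_i/n}+i/n\lesssim\alpha_i,\qquad\nu_i\asymp1+i^{p+2}/n.
\]
These indices contribute $\asymp n^{-1/2}+k^{1-p}/\log n$.

For $i>ck$ we claim that $r_i\asymp k^{-p}$. Splitting the sum at $j=c'k$,
with $c'<c/2$ small, bounds it by $n/2+O(k^{1-p}/r^2)$. This gives the upper
bound. For the lower bound, take a large constant $C$ and then let $r$ be a
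small multiple of $k^{-p}$. If $i\leq Ck$, the terms with $i/2\leq j\leq2i$
add up to more than $n$. If $i>Ck$, the terms with $j\leq Ck$ add up to at
least $\sum_{j\leq Ck}1/(2\alpha_j)>n$. This proves the claim, and so
$\nu_i\asymp k(i/k)^p$. The indices $i>ck$ therefore contribute
\[
 \asymp k^{1-p}\int_1^\infty\min\Bigl\{t^{-p},\frac{t^{-p/2}}{\log n}\Bigr\}\,dt.
\]
Splitting the integral at $t=(\log n)^{2/p}$ gives the three cases. For
$p\geq3$, the term $n^{-1/2}$ dominates.
\end{proof}

\end{document}
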